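# The Loss-Decay Threshold for Uniform-in-Time Propagation of Chaos in ReLU Networks is $t^{-3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a one-hidden-layer ReLU network of width $m$, trained by gradient flow on Gaussian inputs with weights on the sphere, to its mean-field limit. Let $\mathcal L_t$ be the mean-field loss. For smooth activations, Glasgow and Bruna proved that $\int_0^\infty\mathcal L_t^{1/2}dt<\infty$ keeps the two outputs polynomially close in $m$ for all time, and they suggested that the argument extends to ReLU on the sphere. We show that it does not, and we find the correct condition.

If $\int_0^\infty\mathcal L_t^{1/3}dt<\infty$, the squared output error is $O(1/m)$, uniformly in time and dimension. If $\mathcal L_t\le(1+t)^{-c}$ with $c<3$, its worst-case order is exactly $(\log m)^{-3c/(3-c)}$. Under $\int_0^\infty\mathcal L_t^{1/2}dt\le1$ the worst-case order is $(\log m)^{-6}$, and reliably reaching loss $\epsilon$ can require width $\exp(\Theta(\epsilon^{-1/6}))$, however long one trains. We also construct one fixed problem in dimension three, with $\mathcal L_t=O(t^{-3}\log^4t)$, that admits no polynomial rate.

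## 1 Introduction

**Shallow networks and their mean-field limit.** Consider the model
$$f(\mathbf x)=\frac1m\sum_{i=1}^m\sigma(w_i^\top\mathbf x),\qquad w_i\in\mathbb S^{d-1},$$
with weights drawn independently from $\rho_0$ and trained on the square loss. As $m\to\infty$, the empirical law $\hat\rho^m_t$ of the weights converges on bounded time intervals to a Wasserstein gradient flow $\rho_t$ [MMN18, CB18]. To transfer a convergence guarantee for $\rho_t$ to a finite network, one wants to control
$$\mathcal E_m:=\sup_{t\ge0}\|f_{\hat\rho^m_t}-f_{\rho_t}\|^2 .$$
A bound on $\mathcal E_m$ is called uniform-in-time weak propagation of chaos (PoC).

**From loss decay to uniform estimates.** For a smooth activation, the curvature felt by a neuron is $O(\mathcal L_t^{1/2})$. Glasgow and Bruna [GB26] used this to show that $\int_0^\infty\mathcal L_t^{1/2}dt=O(1)$ implies $\mathcal E_m=\tilde O((d/m)^{1/3})$ with high probability. Their rate becomes $m^{-\min(1,c/6)}$ when $\mathcal L_t\lesssim t^{-c}$ with $c>2$. Wang and Yang [WY26] then showed that the exponent $2$ cannot be lowered for smooth features.

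**The ReLU activation.** Neither result covers $\sigma(y)=\max(y,0)$. In a remark following their regularity assumptions, Glasgow and Bruna expect their proof to adapt to ReLU on the sphere. Their experiments also use ReLU and monitor $\int\mathcal L_t^{1/2}dt$. The expectation is natural, since Gaussian averaging gives the ReLU kernel Lipschitz second derivatives. Nevertheless, the kink changes the threshold.

**Our Contributions.** We take the ReLU activation, Gaussian inputs and a realizable target throughout.

**Theorem 1** (Informal version of Theorems 3–5 and Corollary 6)**.**

1. *If $S:=\int_0^\infty\mathcal L_t^{1/3}dt<\infty$, then $\mathbb E\,\mathcal E_m\le Ce^{CS}/m$ for an absolute constant $C$.*
2. *Let $d\ge3$ and $0<c<3$. Among problems with $\mathcal L_t\le(1+t)^{-c}$, the worst-case value of $\mathbb E\,\mathcal E_m$ is $\Theta((\log m)^{-3c/(3-c)})$. Among problems with $\int_0^\infty\mathcal L_t^{1/2}dt\le1$, it is $\Theta((\log m)^{-6})$.*
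3. *There is a fixed problem with $d=3$ and $\mathcal L_t=O(t^{-3}\log^4t)$ for which $\mathbb E\,\mathcal E_m$ is not $O(m^{-\alpha})$ for any $\alpha>0$.*

The lower bounds in part 2 are failures to learn. For each small $\epsilon$ there is a problem with $\int_0^\infty\mathcal L_t^{1/2}dt\le1$ on which a network of any width $C\le m\le\exp(\epsilon^{-1/6}/C)$ stays above loss $\epsilon$ forever, with probability at least $1/3$. So the main consequence of [GB26], that decay faster than $t^{-2}$ makes polynomial width sufficient, does not hold for ReLU. Part 1 restores it, at the Monte Carlo rate, once the decay is faster than $t^{-3}$.

**Related Work.**

*PoC from loss decay.* Controlling fluctuations through the residual goes back to [CRBV20]. The coupling and the local Hessian are studied in [GWB25]. From [GB26] we take the plan of tracking the limit up to a cutoff and using loss monotonicity afterwards, and a dyadic use of energy dissipation. Uniform PoC for noisy dynamics rests on a different, contractive mechanism [CRW22].

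*Lower bounds.* The closest result is [WY26]. For smooth features on a finite training set, it gives the sharp squared error $(\log m)^{-2c/(2-c)}$ when $c<2$, and polynomial rates when $c\ge2$. As in that paper, we tune an atomic initialization so that sampling errors in the masses excite an unstable direction; see also [HN16] for Vlasov systems. In the examples of [WY26], the finite network fits earlier than its limit. Our examples cover $2\le c<3$, where no smooth example exists, and in Theorem 4 the finite network never fits.

*ReLU dynamics.* Xu and Du [XD23] proved a $\Theta(t^{-3})$ rate for an overparameterized finite network learning one ReLU neuron. It comes from the same cubic singularity of the kernel as our threshold. Local polynomial rates for mean-field ReLU networks are proved in [CCCF26].

**Notation.** We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the Gaussian $L^2$ norm. Gradients and Hessians on the sphere are Riemannian. The constant $C$ may change between lines, and is absolute unless stated otherwise. Differential inequalities for norms and distances refer to upper right derivatives.

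## 2 Setting and Preliminaries

### 2.1 Projected Gradient Dynamics for ReLU Networks

Let $d\ge2$, $\mathbf x\sim N(0,I_d)$ and $K(w,w')=\mathbb E\,\sigma(w^\top\mathbf x)\sigma(w'^\top\mathbf x)$. If $\theta$ is the angle between $w$ and $w'$, then [CS09]
$$K(w,w')=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi}=\frac12w^\top w'+\frac{|w-w'|^3}{6\pi}\,\chi(|w-w'|^2).\tag{2.1}$$
Here $\chi$ is smooth on $[0,4)$ with $\chi(0)=1$, because $\sin\theta-\theta\cos\theta=\theta^3/3+\cdots$ is odd and $\theta=2\arcsin(|w-w'|/2)$. We also have $K(w,w')-K(w,-w')=w^\top w'/2$. Hence $K$ has Lipschitz second derivatives everywhere.

For a finite signed measure $\nu$ on the sphere, put
$$f_\nu(\mathbf x)=\int\sigma(w^\top\mathbf x)\,d\nu(w),\qquad U_\nu(w)=\int K(w,w')\,d\nu(w').$$
We write $\langle\nu,\nu'\rangle=\mathbb Ef_\nu f_{\nu'}=\int U_\nu\,d\nu'$ and $\|\nu\|=\|f_\nu\|$. Note that $\|\delta_w-\delta_{w'}\|\le|w-w'|$.

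A *problem* is a pair $(\rho_0,\rho^*)$ of probability measures. Its loss is $\mathcal L(\rho)=\|\rho-\rho^*\|^2\le1$. In the normalization of [GB26], the mean-field flow is
$$\dot\xi_t(w)=-\nabla U_{\rho_t-\rho^*}(\xi_t(w)),\qquad\xi_0(w)=w,\qquad\rho_t=(\xi_t)_\#\rho_0.\tag{2.2}$$
The interaction is Lipschitz, so the flow is well posed, and at each fixed time it depends continuously on $(\rho_0,\rho^*)$ in $W_1$ [Dob79]. The loss $\mathcal L_t:=\mathcal L(\rho_t)$ satisfies
$$\dot{\mathcal L}_t=-2b_t^2,\qquad b_t^2:=\int|\dot\xi_t|^2d\rho_0.\tag{2.3}$$

### 2.2 Coupling with the Finite Network

Draw $w_1,\dots,w_m$ independently from $\rho_0$. The finite network $\hat\rho^m_t=\frac1m\sum_i\delta_{\hat\xi_t(w_i)}$ solves (2.2) from the initial measure $\frac1m\sum_i\delta_{w_i}$, so its loss is also nonincreasing. Let $\bar\rho^m_t=\frac1m\sum_i\delta_{\xi_t(w_i)}$, which is an i.i.d. sample from $\rho_t$. The residual, the error and the sampling error are
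$$r_t=\rho_t-\rho^*,\qquad u_t=\hat\rho^m_t-\rho_t,\qquad g_t=\bar\rho^m_t-\rho_t.$$

### 2.3 The Local Hessian

Let $h(\nu)=\sup_w|\nabla^2U_\nu(w)|_{\rm op}$.

**Lemma 2** (Hessian bounds)**.** *With absolute constants:*

1. *If $\nu$ is a difference of two probability measures, then $h(\nu)\le C\|\nu\|^{2/3}$. In particular, $h(r_t)\le C\mathcal L_t^{1/3}$.*
2. *$h(\delta_w-\delta_{w'})\le C\operatorname{dist}(w,w')$.*
3. *$\mathbb E\big[\|g_t\|^4+h(g_t)^4\big]\le C/m^2$ for every $t$.*

The proof is in Section 4.5.

## 3 Technical Approach

This section gives intuition only.

Suppose that student and teacher are different clusters of diameter $\ell$ with the same barycenter. For a smooth activation the loss is $O(\ell^4)$ and the local Hessian is $O(\ell^2)$. For ReLU, the cubic term in (2.1) makes them of order $\ell^3$ and $\ell$.

Now let the student wait near a saddle for time $T/\ell$ before it converges. Perturbations grow by $e^{\Theta(T)}$, while the wait contributes
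$$\int\mathcal L_t^{1/3}dt\asymp T,\qquad\int\mathcal L_t^{1/2}dt\asymp\sqrt\ell\,T.$$
Take $T\asymp\log m$ and $\ell\asymp T^{-2}$. The second integral stays bounded, yet sampling noise decides how the student leaves the saddle. The resulting error is $\ell^3\asymp(\log m)^{-6}$.

Our cluster is a pair of atoms with slightly unequal masses. At the saddle, the student pair is nearly perpendicular to the teacher pair. Turning one way matches heavy with heavy and gives zero loss. Turning the other way matches heavy with light and traps the flow. The key computation shows that the sampled mass of the heavy atom exerts a nonzero torque at the saddle. Such a pair can replace any atom of a convergent atomic problem, and repeating this at ever smaller scales gives one fixed example.

For the upper bound we control only the mean squared displacement of the coupled neurons. It grows like $t/m$, and its nonlinear feedback is harmless until $t\asymp m^{1/3}$. If $\mathcal L_t^{1/3}$ is integrable, the loss is $O(1/m)$ by then.

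## 4 Formal Statements and Proofs of the Main Results

### 4.1 Formal Theorem Statements

**Theorem 3** (Uniform PoC for ReLU)**.** *There is an absolute constant $C$ such that, for every dimension, problem and width,*
$$\mathbb E\,\mathcal E_m\le C\inf_{T\ge0}\Big(\mathcal L_T+\frac{e^{CS_T}}m\Big),\qquad S_T:=\int_0^T\mathcal L_t^{1/3}dt.$$

The examples lie on $\mathbb S^2$. They apply in every dimension $d\ge3$, because $\mathbb S^2\subset\mathbb S^{d-1}$ is invariant and (2.1) does not depend on $d$.

**Theorem 4** (Trapped finite networks)**.** *There is an absolute constant $C$ with the following property. For $0<\ell\le1/C$ and $T\ge\log(1/\ell)$, there are two-atom measures $\rho_0,\rho^*$ on $\mathbb S^2$ such that*
$$\mathcal L_t\le C\ell^3e^{-\ell t/(CT)}\quad\text{for all }t\ge0,$$
*while for every width $C\le m\le e^{T/C}$,*
$$\mathbb P\Big(\inf_{t\ge0}\mathcal L(\hat\rho^m_t)>\ell^3/C\Big)>\frac13.$$

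**Theorem 5** (A fixed problem)**.** *There are a problem on $\mathbb S^2$ with atomless $\rho_0$ and widths $m_k\to\infty$ such that*
$$\mathcal L_t\le\frac{\log^4(e+t)}{(1+t)^3}\quad\text{for all }t,\qquad\mathbb P\Big(\mathcal E_{m_k}>e^{-(\log m_k)^{5/6}}\Big)\to1.$$
*For each $c\in(0,3)$ there is also such a problem with $\mathcal L_t\le(1+t)^{-c}$ and $\mathcal E_{m_k}>(\log m_k)^{-3c/(3-c)-o(1)}$ with probability tending to one.*

**Corollary 6** (Worst-case rates)**.** *Fix $d\ge3$. As $m\to\infty$, the supremum of $\mathbb E\,\mathcal E_m$ over each class below has the stated order. The constants depend only on $c$.*

| Class of problems | Order |
|---|---|
| $\mathcal L_t\le(1+t)^{-c}$, $c>3$ | $1/m$ |
| $\mathcal L_t\le(1+t)^{-c}$, $0<c<3$ | $(\log m)^{-3c/(3-c)}$ |
| $\int_0^\infty\mathcal L_t^{1/2}dt\le1$ | $(\log m)^{-6}$ |

**Remark** (The critical rate $c=3$)**.** If $\mathcal L_t\le A(1+t)^{-3}$, then $S_T\le A^{1/3}\log(1+T)$, and Theorem 3 gives $\mathbb E\,\mathcal E_m=O_A(m^{-3/(3+CA^{1/3})})$. So decay $O(t^{-3})$ always gives a polynomial rate, while decay $O(t^{-3}\log^4t)$ need not.

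### 4.2 Preliminary Lemmas and Notation

The three lemmas below serve the lower bounds. They are proved in Section 4.5.

**A planar model.** Let $\mathbf e=(1,0)$, $p=\frac12+\kappa$ and $q=1-p$, with $\kappa>0$ chosen below. For $z\in\mathbb R^2$ and $s\in(0,1)$, define the centered pairs
$$\pi_{z,s}=s\,\delta_{(1-s)z}+(1-s)\,\delta_{-sz},\qquad\pi^*=\pi_{\mathbf e,p}.$$
Let $\varphi(x)=|x|x$ and $V(x)=\frac13\int|x-y|^3d\pi^*(y)$, and put
$$E(z,s)=\iint|x-x'|^3\,d(\pi_{z,s}-\pi^*)^{\otimes2},$$
$$G(z,s)=-\varphi(z)+\nabla V((1-s)z)-\nabla V(-sz).$$
Thus $G$ is the difference between the values of the field $-\varphi*(\pi_{z,s}-\pi^*)$ at the two atoms of $\pi_{z,s}$.

Set $\lambda=\sqrt3/4$ and $z_*=(0,1/\sqrt3)$. For $r_0>0$, let $B_\pm$ be the closed balls of radius $r_0$ about $\pm\mathbf e$, and let
$$Q=z_*+[-r_0,r_0]\times[-r_0/2,r_0/2].$$
For $\eta>0$, a *path* is a $C^1$ curve $z(\tau)$ that starts in $Q$ and satisfies $|z'-G(z,s)|\le\eta$ for some fixed $s$ with $|s-p|\le\eta$. It *exits* at the first time that $|z_1|=r_0$, to the right or left according to the sign of $z_1$.

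**Lemma 7** (The saddle)**.** *There are absolute constants $\kappa,r_0,\eta,\gamma_0>0$ and $\Lambda\ge1$ for which the following hold whenever $|s-p|\le\eta$.*

1. *A path stays in $Q$ until it exits. Until then, $\pm z_1\ge r_0/2$ implies $\pm z_1'\ge\lambda r_0/4$.*
2. *All paths stay in a fixed compact set. From $C$ time units after a right (left) exit onwards, a path stays in $B_+$ (in $B_-$).*
3. *We have $E(\cdot,s)\ge1/5$ on $Q$, $E(\cdot,s)\le1/20$ on $B_+\cup B_-$, and $E(\cdot,s)\ge1/C$ on $B_-$. On $B_+$, we have $(z-\mathbf e)\cdot G(z,p)\le-\frac14|z-\mathbf e|^2$.*
4. *On $Q$,*
$$\partial_sG_1\ge\gamma_0,\qquad|\partial_sG_2|\le\Lambda\gamma_0,\qquad|\partial_zG-\operatorname{diag}(\lambda,-\lambda)|_{\rm op}\le\frac\lambda{20\Lambda}.$$

**Regular problems.** Fix an open cap in $\mathbb S^2$ of angular radius $1/10$. Call a problem *regular* if
$$\rho_t=\sum_{j=1}^N\mu_j\delta_{x^0_j(t)},\qquad\rho^*=\sum_{j=1}^N\mu_j\delta_{y_j},\qquad x_j^0(t)\to y_j,$$
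where the $\mu_j$ are positive, the $y_j$ are distinct, and all $x^0_j(t)$ and $y_j$ lie in the cap. The *trivial problem* has $N=1$ and $\rho_0=\rho^*$.

Fix a regular problem. In Lemmas 8 and 9 and Proposition 12, constants may depend on it. Use the chart $w=(x,\sqrt{1-|x|^2})$ centered at $y_N$, in which the cap lies in $\{|x|<1/5\}$. There (2.2) reads
$$\dot x=\int v(x,x')\,d(\rho_t-\rho^*)(x'),\qquad v(x,x'):=-(I-xx^\top)\nabla_xK(x,x'),$$
and $v$ has Lipschitz first derivatives. Write the equation for $X^0_t=(x^0_j(t))_{j\le N}$ as $\dot X^0=F(X^0)$, and put $Y=(y_j)_{j\le N}$.

**Lemma 8** (Stability)**.** *There are an inner product $\langle\cdot,\cdot\rangle_*$ and constants $a,t_0,\varepsilon_0>0$ such that $|X^0_t-Y|\le Ce^{-at}$ and, for $X,\tilde X$ within $\varepsilon_0$ of $X^0_t$,*
$$\langle F(X)-F(\tilde X),X-\tilde X\rangle_*\le\big(C\mathbf 1_{t\le t_0}-2a\big)|X-\tilde X|_*^2.$$

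**Splitting an atom.** For small $\ell$, consider the teacher and student measures
$$\sum_{j<N}\mu_j\delta_{y_j}+\mu_N(\ell\,\cdot)_\#\pi^*,\qquad\sum_{j<N}\hat\mu_j\delta_{x_j}+\hat\mu_N(x_N+\ell\,\cdot)_\#\pi_{z,s}.\tag{4.1}$$
The student pair has atoms $x^+=x_N+(1-s)\ell z$ and $x^-=x_N-s\ell z$. Call the masses $(\hat\mu,s)$ *admissible* if $|\hat\mu-\mu|\le\ell^3$ and $|s-p|\le\eta$. Masses are constant during training. In the variables $X=(x_j)_{j\le N}$ and $z$, write the flow as
$$\dot X=F(X)+P(X,z,s),\qquad\dot z=Z(X,z,s),\tag{4.2}$$
suppressing $\hat\mu$ and $\ell$. Let $\omega=\mu_N\ell/(2\pi)$.

**Lemma 9** (Reduced dynamics)**.** *Fix $R$. For small $\ell$, admissible masses, $|z|\le R$ and $|x_j|\le1/3$, the following hold with constants that may also depend on $R$.*

1. *$|P|+|\partial_zP|+|\partial_sP|\le C\ell^2$ and $|\partial_XP|\le C\ell$.*
2. *There is a Lipschitz matrix function $H$, determined by the regular problem, with $H(Y)=0$ and*
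$$|Z-H(X)z|+|\partial_zZ-H(X)|+|\partial_sZ|\le C\ell,\qquad|\partial_XZ|\le C.$$
3. *Suppose $|X-Y|\le C_1\ell^2$. Then $Z/\omega-G$ and its first derivatives in $(z,s)$ are $O(\ell)$, and the loss equals*
$$\frac{\mu_N^2\ell^3}{6\pi}\big(E(z,s)+O(\sqrt\ell)\big).$$
*The constants here also depend on $C_1$.*
4. *Collapsing either pair in (4.1) to its barycenter changes that measure by at most $C\ell^{3/2}$ in the norm $\|\cdot\|$.*

### 4.3 Proof of Theorem 3

Abbreviate $\xi_i=\xi_t(w_i)$ and $\hat\xi_i=\hat\xi_t(w_i)$. Define
$$\theta_i=\operatorname{dist}(\xi_i,\hat\xi_i),\qquad\Theta_t=\frac1m\sum_i\theta_i^2,\qquad\zeta_t=\|g_t\|^2+h(g_t)^2,\qquad I_t=\int_0^t\zeta_{t'}\,dt'.$$
Lemma 2 gives
$$h(u_t)\le C\sqrt{\Theta_t}+\sqrt{\zeta_t},\qquad\mathbb E\zeta_t^2\le\frac C{m^2},\qquad\mathbb EI_t^2\le\frac{Ct^2}{m^2}.\tag{4.3}$$

**Claim 10.** *For an absolute constant $C_0\ge1$, we have $\dot\Theta\le C_0\big[\zeta+(\sqrt\Theta+\mathcal L^{1/3})\Theta\big]$.*

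*Proof.* Let $\gamma:[0,\theta_i]\to\mathbb S^{d-1}$ be a unit-speed minimizing geodesic from $\xi_i$ to $\hat\xi_i$. Its endpoints move with velocities $-\nabla U_r$ and $-\nabla U_r-\nabla U_u$. The first variation of length bounds the upper right derivative of the distance, including at antipodal points. So for $\theta_i>0$,
$$\dot\theta_i\le-(U_u\circ\gamma)'(\theta_i)+h(r)\theta_i.$$
Taylor's formula for $U_u\circ\gamma$ at $\theta_i$ gives
$$\tfrac12\tfrac d{dt}\theta_i^2\le U_u(\xi_i)-U_u(\hat\xi_i)+\big(\tfrac12h(u)+h(r)\big)\theta_i^2,$$
which also holds when $\theta_i=0$. The average over $i$ of $U_u(\xi_i)-U_u(\hat\xi_i)$ is $-\langle u,u-g\rangle\le\|g\|^2/4$. Now use Lemma 2(1), (4.3), and $\sqrt\zeta\,\Theta\le\zeta+\Theta^2\le\zeta+\pi\Theta^{3/2}$. ∎

Let $\bar b_t^2=\frac1m\sum_i|\dot\xi_i|^2$, and let $\dot g_t$ denote the function $\partial_tf_{g_t}$. It is the centered average of the i.i.d. functions $\mathbf 1\{\xi_i^\top\mathbf x>0\}\dot\xi_i^\top\mathbf x$. Therefore
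$$\mathbb E\bar b_t^2=b_t^2,\qquad\mathbb E\|\dot g_t\|^2\le b_t^2/m.\tag{4.4}$$

**Claim 11.** $\ \frac d{dt}\|u\|^2\le C\mathcal L^{2/3}\Theta+C(\Theta+\zeta)\bar b+2\|u\|\|\dot g\|$.

*Proof.* With $\psi=\nabla U_u\cdot\nabla U_r$, differentiation gives
$$\frac12\frac d{dt}\|u\|^2=-\frac1m\sum_i|\nabla U_u(\hat\xi_i)|^2-\frac1m\sum_i\big[\psi(\hat\xi_i)-\psi(\xi_i)\big]+\mathbb E_{\mathbf x}[f_u\,\dot g].$$
Comparing gradients by parallel transport along the geodesic from $\xi_i$ to $\hat\xi_i$,
$$|\psi(\hat\xi_i)-\psi(\xi_i)|\le|\nabla U_u(\hat\xi_i)|\,h(r)\theta_i+h(u)\theta_i|\dot\xi_i|.$$
The first product is at most $|\nabla U_u(\hat\xi_i)|^2+h(r)^2\theta_i^2/4$. The second has average at most $h(u)\sqrt\Theta\,\bar b\le C(\Theta+\zeta)\bar b$. ∎

**Up to a cutoff.** Fix $T$, and set
$$A=C_0e^{C_0(S_T+2)},\qquad t^*=T\wedge\inf\{t:At^2I_t\ge1\}.$$
As long as $t\le t^*$ and $\int_0^t\sqrt\Theta\le2$, Claim 10 and Grönwall's inequality give $\Theta_t\le AI_t$. This in turn gives $\int_0^t\sqrt\Theta\le t\sqrt{AI_t}\le1$. By continuity, $\Theta_t\le AI_t$ on all of $[0,t^*]$.

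Integrate Claim 11, take the supremum over $t\le t^*$, and absorb the factor $\sup\|u\|$ by Young's inequality. Take expectations using $u_0=g_0$, (4.3), (4.4), Cauchy–Schwarz and Minkowski's inequality. The result is
$$\mathbb E\sup_{t\le t^*}\|u_t\|^2\le\frac Cm\Big[1+A\int_0^Tt\mathcal L_t^{2/3}dt+A\int_0^T(1+t)b_t\,dt+\Big(\int_0^Tb_t\,dt\Big)^2\Big].\tag{4.5}$$
Monotonicity gives $t\mathcal L_t^{1/3}\le S_T$ for $t\le T$, so the first integral is at most $S_T^2$. For $t=2^j\le T$ with $j\ge0$, Cauchy–Schwarz and (2.3) give
$$\int_t^{2t}(1+t')b_{t'}\,dt'\le3t^{3/2}\mathcal L_t^{1/2}\le3\Big(2\int_{t/2}^t\mathcal L_{t'}^{1/3}dt'\Big)^{3/2}.$$
Summing over $j$ and adding the interval $[0,1]$ yields $\int_0^T(1+t)b_t\,dt\le2+9S_T^{3/2}$. So (4.5) is at most $Ce^{CS_T}/m$.

**After the cutoff.** Both losses are nonincreasing, so for $t\ge t^*$,
$$\|u_t\|\le\sqrt{\mathcal L(\hat\rho^m_{t^*})}+\sqrt{\mathcal L_{t^*}}\le\|u_{t^*}\|+2\sqrt{\mathcal L_{t^*}}.$$
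Also $\mathcal L_{t^*}\le\mathcal L_T+S_T^3(t^*)^{-3}\mathbf 1_{t^*<T}$. For $y>0$ and $t=y^{-1/3}$, Markov's inequality and (4.3) give
$$\mathbb P\big(t^*<T,\ (t^*)^{-3}\ge y\big)\le\mathbb P(At^2I_t\ge1)\le\min\Big\{1,\frac{CA^2}{m^2y^2}\Big\}.$$
Integrating in $y$ gives $\mathbb E\mathcal L_{t^*}\le\mathcal L_T+CAS_T^3/m$. This proves Theorem 3. ∎

### 4.4 Proof of Theorems 4 and 5

Both follow from one construction.

**Proposition 12** (Splitting)**.** *Fix a regular problem with loss $\mathcal L^0_t$. There is a constant $C$ such that, for $\ell\le1/C$ and $T\ge\log(1/\ell)$, its $N$th atom can be split in proportions $p:q$ to give a regular problem within $W_1$-distance $C\ell$ with the following properties.*

**(a)** *For all $t$, $\ \sqrt{\mathcal L_t}\le\sqrt{\mathcal L^0_t}+C\ell^{3/2}e^{-\ell t/(CT)}$.*

**(b)** *There is a time $t^\dagger$ such that $\mathbb P(\|u_{t^\dagger}\|^2>\ell^3/C)\ge1-C\ell$ whenever $\ell^{-7}\le m\le e^{T/C}$.*

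**(c)** *If $N=1$, then $\mathbb P(\inf_t\mathcal L(\hat\rho^m_t)>\ell^3/C)>1/3$ whenever $C\le m\le e^{T/C}$.*

*Proof.* Take the teacher in (4.1). Let $\dot J_t=H(X^0_t)J_t$ with $J_0=I$. Since $|H(X^0_t)|\le Ce^{-at}$, the matrices $J_t^{\pm1}$ are bounded, and $J_t$ converges to an invertible matrix $J_\infty$. For $|\vartheta|\le3r_0/4$, put
$$z^\circ=J_\infty^{-1}(z_*+\vartheta\mathbf e).$$
The new $\rho_0$ is the student in (4.1) with $X=X^0_0$, $z=z^\circ$ and masses $(\mu,p)$. We choose $\vartheta$ later.

A sample from $\rho_0$ has the same atoms with random masses $(\hat\mu,s)$. So the finite network also solves (4.2). It starts from $z=z^\circ$, and from $X_0^0$ with the last entry shifted by $(s-p)\ell z^\circ$.

Set $t_1=\ell^{-1/2}$ and define the slow time $\tau=\omega(t-t_1)$.

**Claim 13** (Burn-in)**.** *For admissible masses and all $t$,*
$$|X_t-X^0_t|\le C\ell|s-p|e^{-at}+C\ell^2.\tag{4.6}$$
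*Moreover $z_{t_1}=z_*+\vartheta\mathbf e+O(\sqrt\ell)$. For $t\ge t_1$, we have $|X_t-Y|\le C\ell^2$, and $z$ is a path in slow time.*

*Proof.* Choose $R$ so that the ball of radius $R/2$ contains all $J_tz^\circ$ and the compact set in Lemma 7(2). Argue up to the first time that $|z|=R$ or $|X-X^0|=\varepsilon_0$, where we may assume $\varepsilon_0<1/10$. Lemmas 8 and 9(1) give (4.6). Lemma 9(2) then gives $|\dot z-H(X^0_t)z|\le C\ell$, so $|z_t-J_tz^\circ|\le C\ell t$. This handles $[0,t_1]$.

For $t\ge t_1$, we have $e^{-at}\le\ell^2$ and hence $|X_t-Y|\le C\ell^2$. By Lemma 9(3), $dz/d\tau=G(z,s)+O(\ell)$. So $z$ is a path and $|z|\le R/2$. Neither stopping condition is ever reached. ∎

**Claim 14** (Sensitivity to the mass)**.** *Let $z$ and $\tilde z$ have the same $\vartheta$, with admissible masses $(\hat\mu,s)$ and $(\hat\mu,\tilde s)$, where $\delta:=s-\tilde s>0$. Then one of the two paths exits by slow time $C\log(e/\delta)$. From $\tau=0$ until the first exit, $z_1-\tilde z_1\ge-C\sqrt\ell$.*

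*Proof.* Let $D_t=\sup_{t'\le t}|z_{t'}-\tilde z_{t'}|$. Apply Lemmas 8 and 9(1), absorbing the term $C\ell|X-\tilde X|$ into the contraction:
$$|X_t-\tilde X_t|\le C\ell\delta e^{-at}+C\ell^2(D_t+\delta).\tag{4.7}$$
Lemma 9(2) now gives $\frac d{dt}|z-\tilde z|\le C(e^{-at}+\ell)D_t+C\ell\delta$. Since $D_0=0$, Grönwall's inequality yields $D_{t_1}\le C\sqrt\ell\,\delta$.

After $t_1$, use primes for slow-time derivatives. By (4.7) and Lemma 9(2),(3),
$$(z-\tilde z)'=G(z,s)-G(\tilde z,\tilde s)+O(\ell)(D+\delta).$$
Write $z-\tilde z=(\alpha,\beta)$, and put $\psi_0=\gamma_0\delta/\lambda$ and $\Psi=\alpha+\psi_0$. While both paths are in $Q$, Lemma 7(4) gives
$$\Psi'\ge\lambda\Psi-\mathrm{err},\qquad|\beta|'\le-\lambda|\beta|+\lambda\Lambda\psi_0+\mathrm{err},\qquad\mathrm{err}:=\frac{\lambda D}{20\Lambda}+C\ell(D+\delta).$$
We show that the inequalities
$$\Psi>\psi_0/2,\qquad|\beta|<3\Lambda\Psi,\qquad D<5\Lambda\Psi$$
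persist. They hold at $\tau=0$ for small $\ell$. Up to a first failure, $\mathrm{err}\le\lambda\Psi/2$, so $\Psi'\ge\lambda\Psi/2>0$.

- The first inequality cannot fail, because $\Psi$ increases.
- The second cannot fail, because $|\beta|=3\Lambda\Psi$ forces $|\beta|'\le-\lambda\Lambda\Psi+\lambda\Psi/2<0$.
- The third cannot fail, because the first two give $|\alpha|+|\beta|\le4\Lambda\Psi$, and $\Psi$ increases.

Thus $\alpha$ is increasing, so $\alpha\ge-C\sqrt\ell$. Also $\alpha\ge\psi_0(\frac12e^{\lambda\tau/2}-1)$. Since $\alpha\le2r_0$ before the first exit, the claim follows. ∎

**Choice of $\vartheta$.** Use the mean-field masses $(\mu,p)$. We apply the classical shooting argument of Ważewski. By Lemma 7(1), the values $\vartheta=\pm3r_0/4$ lead to right and left exits within slow time $2/\lambda$. Exits are transversal. So the sets of $\vartheta$ leading to right and to left exits are relatively open, and the exit time is continuous on each.

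Let $(\vartheta_*,3r_0/4]$ be the component of the first set containing $3r_0/4$. The value $\vartheta_*$ lies in neither set, so its path never exits. By continuous dependence, the exit time tends to infinity as $\vartheta\downarrow\vartheta_*$. We can therefore fix $\vartheta$ so that **the mean-field path exits to the right at slow time exactly $T$**.

**Convergence and part (a).** From slow time $T+C$ onwards, the mean-field path lies in $B_+$. The state $(Y,\mathbf e)$ is the teacher, so it is stationary. Lemmas 7(3), 8 and 9 give
$$\tfrac d{dt}|X-Y|_*\le-a|X-Y|_*+C\ell^2|z-\mathbf e|,$$
$$\tfrac d{dt}|z-\mathbf e|\le-\tfrac\omega8|z-\mathbf e|+C|X-Y|_*.$$
For a large constant $C'$ and small $\ell$, the quantity $W=|z-\mathbf e|+C'|X-Y|_*$ therefore obeys $\dot W\le-\omega W/10$. So every student atom converges to its teacher atom. By (4.6), all trajectories stay within $C\ell$ of the old ones, whose closure is compact in the cap. The new problem is thus regular.

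Since $\sqrt{\mathcal L_t}\le CW$ and $T\ge\log(1/\ell)$, for $\tau\ge32T$ we have
$$\sqrt{\mathcal L_t}\le Ce^{-(\tau-T)/10}\le C\ell^{3/2}e^{-\tau/20}.$$
At all earlier times $\ell t\le CT$, and (4.6) with Lemma 9(4) gives $\sqrt{\mathcal L_t}\le\sqrt{\mathcal L^0_t}+C\ell^{3/2}$. These two bounds prove (a).

**Part (b).** Let $t^\dagger$ correspond to $\tau=T$. Chebyshev's inequality gives $\mathbb P(|\hat\mu-\mu|>\ell^3)\le1/(m\ell^6)\le\ell$. Condition on a value of $\hat\mu$ outside this event, and put $n=m\hat\mu_N\ge m/C$. Then $ns\sim\mathrm{Bin}(n,p)$. So $|s-p|\le\eta$ except with probability $C/m$, and each single value of $s$ has probability at most $C/\sqrt m$.

Distinct values of $s$ differ by at least $1/m$. By Claim 14 and $m\le e^{T/C}$, at most one admissible value fails to exit by slow time $T/2$. For every other admissible value, the path lies in $B_+\cup B_-$ at time $t^\dagger$. The mean-field path is then still in $Q$. By Lemmas 7(3) and 9(3), the square roots of the two losses differ by at least $\ell^{3/2}/C$. The triangle inequality proves (b).

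**Part (c).** Here $\hat\mu=\mu$. By the central limit theorem, the event $p-\eta\le s\le p-1/m$ has probability tending to $1/2$, hence above $1/3$ for $m\ge C$. On this event, apply Claim 14 with the mean-field path as the one of larger mass. The finite path must exit by slow time $T/2$.

If it exited to the right, the mean-field path would have $z_1\ge r_0-C\sqrt\ell\ge r_0/2$ at that moment. It would then exit by slow time $T/2+2/\lambda<T$, a contradiction. So the finite path exits to the left and eventually stays in $B_-$. By Lemmas 7(3) and 9(3), its loss is at least $\ell^3/C$ at all large times, and by monotonicity at all times. ∎

*Proof of Theorem 4.* Apply Proposition 12(a),(c) to the trivial problem. ∎

*Proof of Theorem 5.* Let $\phi(t)=(1+t)^{-3}\log^4(e+t)$. We build regular problems $\mathcal P_0,\mathcal P_1,\dots$, starting from the trivial one. To obtain $\mathcal P_k$, apply Proposition 12 to a heaviest atom of $\mathcal P_{k-1}$, with
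$$T=(\log(1/\ell))^{5/4},\qquad m_k=\lfloor e^{T/C}\rfloor.$$
Here $C$ depends on $\mathcal P_{k-1}$ but not on $\ell$. For small $\ell$, we have $m_k\ge\max(k,\ell^{-7})$ and $\ell^3/C>e^{-(\log m_k)^{5/6}}$. Treating $t\le\ell^{-1/2}$ and $t>\ell^{-1/2}$ separately gives
$$\sup_t\frac{\ell^3e^{-2\ell t/(CT)}}{\phi(t)}\le C'\Big(\ell^{3/2}+\frac{T^3}{\log^4(1/\ell)}\Big)\longrightarrow0\qquad(\ell\to0).$$
So for small $\ell$, step $k$ adds at most $2^{-k}\sqrt{\phi(t)}$ to $\sqrt{\mathcal L_t}$. Every $\mathcal P_k$ then has $\mathcal L_t\le\phi(t)$.

Let $t_k$ be the time in part (b). Let $\mathcal O_k$ be the set of problems satisfying two conditions:

- At width $m_k$, $\ \mathbb P\big(\|u_{t_k}\|^2>e^{-(\log m_k)^{5/6}}\big)>1-1/k$.
- The quantity $\sup_w\rho_0(\{w\})$ is less than twice its value for $\mathcal P_k$.

For small $\ell$, we have $\mathcal P_k\in\mathcal O_k$. The set $\mathcal O_k$ is open in $W_1$. Indeed, $\|u_{t_k}\|$ is jointly continuous in the sample and the problem, so the probability above is lower semicontinuous by the portmanteau theorem. The largest atom of a measure on a compact space is upper semicontinuous.

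Since $\mathcal P_k\to\mathcal P_{k-1}$ as $\ell\to0$, we can also choose, step by step, nested closed balls centered at $\mathcal P_k$ and contained in $\mathcal O_k$, with positive radii tending to zero. Their common point lies in every $\mathcal O_k$. It has $\mathcal L_t\le\phi(t)$, by continuity at each fixed $t$.

Splitting a mass $\mu_N$ lowers the sum of squared masses by $2pq\mu_N^2$. Hence the largest mass in $\mathcal P_k$ tends to zero, and the limiting $\rho_0$ is atomless.

For the second assertion, repeat the argument with $\phi(t)=(1+t)^{-c}$ and $T=\ell^{-(3-c)/c}/\log(1/\ell)$. The supremum above is then $O(\ell^{3-c}T^c)\to0$, and $\ell^3/C=(\log m_k)^{-3c/(3-c)-o(1)}$ as $\ell\to0$. ∎

*Proof of Corollary 6.* For $c>3$, let $T\to\infty$ in Theorem 3. The matching lower bound is the sampling error at time zero when $\rho_0=\rho^*$ is uniform on two fixed points.

For $c<3$, we have $S_T\le\frac3{3-c}(1+T)^{1-c/3}$. Take $T$ to be a small multiple of $(\log m)^{3/(3-c)}$, so that $e^{CS_T}\le\sqrt m$. This gives the upper bound. The last class has $\mathcal L_t\le\min(1,t^{-2})\le4(1+t)^{-2}$, so the same choice with $c=2$ applies.

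For the lower bounds, use Theorem 4 with $T=C\log m$. Its problem satisfies
$$\sup_t(1+t)^c\mathcal L_t\le C_c\,\ell^{3-c}T^c,\qquad\int_0^\infty\mathcal L_t^{1/2}dt\le C\sqrt\ell\,T.$$
It lies in the required class if $\ell$ is a small multiple of $T^{-c/(3-c)}$, or of $T^{-2}$, respectively. Since $\mathcal L_t\to0$, we have $\mathcal E_m\ge\inf_t\mathcal L(\hat\rho^m_t)$, and so $\mathbb E\,\mathcal E_m\ge\ell^3/C$. ∎

The width lower bound in the introduction is Theorem 4 with $\ell^3=C\epsilon$ and $T$ a small multiple of $\ell^{-1/2}$. Conversely, by the last row of Corollary 6, width $\exp(C\epsilon^{-1/6})$ gives expected limiting loss at most $\epsilon$ throughout that class.

### 4.5 Proof of Preliminary Lemmas

*Proof of Lemma 2.* Write $K(w,w')=k(w^\top w')$. By (2.1), $k(0)=1/(2\pi)$, $k'(0)=1/4$ and $k''(y)=(2\pi)^{-1}(1-y^2)^{-1/2}$. Hence $k(y)=\sum_jk_jy^j$, with $0\le k_j\le Cj^{-5/2}$ for $j\ge1$. With $M_j=\int w^{\otimes j}d\nu$,
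$$\|\nu\|^2=\sum_jk_j|M_j|^2,\qquad U_\nu(w)=\sum_jk_j\langle M_j,w^{\otimes j}\rangle.$$
Along a unit-speed great circle $\gamma$, we have $\langle\gamma(t)^{\otimes j},\gamma(t')^{\otimes j}\rangle=\cos^j(t-t')$. Differentiating twice in each variable gives $|(\gamma^{\otimes j})''|^2=3j^2-2j$. Since $\sum_jjk_j<\infty$, we may differentiate the series termwise, obtaining
$$h(\nu)\le2\sum_jjk_j|M_j|.\tag{4.8}$$

For (1), use Cauchy–Schwarz on $j\le n$ and $|M_j|\le2$ on $j>n$. This gives $h(\nu)\le C(n^{1/4}\|\nu\|+n^{-1/2})$. Take $n=\lceil\|\nu\|^{-4/3}\rceil$, or let $n\to\infty$ if $\|\nu\|=0$.

For (2), let $\theta=\operatorname{dist}(\gamma(0),w)$, and let $y$ be the projection of $w$ orthogonal to $\gamma(0)$. Then
$$2\pi\,\partial_t^2K(\gamma(t),w)\big|_{t=0}=\frac{(\gamma'(0)^\top y)^2}{|y|}-(\pi-\theta)\cos\theta.$$
The first term, extended by zero at $y=0$, is $3$-Lipschitz in $y$. The second is Lipschitz in $\theta$. Both are therefore Lipschitz in $w$ with absolute constants.

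For (3), an average of $m$ independent centered Hilbert-space variables of norm at most $2$ has fourth moment at most $C/m^2$, as one sees by expanding the fourth power. Apply this to $f_{g_t}$ and to each $M_j(g_t)$. Then use (4.8) and Minkowski's inequality. ∎

*Proof of Lemma 7.* **Equal masses.** At $p=s=1/2$, the functions $E$ and $G$ become
$$E_0(z)=\tfrac12+\tfrac12|z|^3-\tfrac18\big(|z-\mathbf e|^3+|z+\mathbf e|^3\big),\qquad G_0=-\tfrac23\nabla E_0.$$
The function $E_0$ is coercive. With $d_\pm=|z\pm\mathbf e|$,
$$4G_0(z)=(d_++d_--4|z|)\,z+(d_+-d_-)\,\mathbf e.$$
At a zero off the horizontal axis both coefficients vanish, which forces $z=\pm z_*$. At $z=(y,0)$, the first component is $4y(1-y)$ for $0\le y\le1$ and $2-2y^2$ for $y\ge1$. So the critical points of $E_0$ are $0$, $\pm z_*$ and $\pm\mathbf e$, with
$$E_0(0)=\tfrac14,\qquad E_0(\pm z_*)=\tfrac12-\tfrac1{2\sqrt3}\in\big(\tfrac15,\tfrac14\big),\qquad E_0(\pm\mathbf e)=0.$$
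By symmetry, a minimizer of $E_0$ on the vertical axis is a critical point. Hence $E_0\ge E_0(z_*)$ on that axis. From $D\varphi(x)=|x|I+xx^\top/|x|$ we get
$$DG_0(z_*)=\operatorname{diag}(\lambda,-\lambda),\qquad DG_0(\mathbf e)=\operatorname{diag}(-1,-\tfrac12).$$

**The torque.** We have
$$\partial_sG(z,s)=-\big[\nabla^2V((1-s)z)-\nabla^2V(-sz)\big]z.$$
At $s=p$, this is smooth in $(z,\kappa)$ near $(z_*,0)$. It vanishes at $\kappa=0$, where $V$ is even. So $\partial_sG(z,p)=\kappa\,\Gamma(z,\kappa)$ with $\Gamma$ continuous. On the vertical axis,
$$\partial_{12}V(0,y)=pq\,y\Big(\frac1{\sqrt{p^2+y^2}}-\frac1{\sqrt{q^2+y^2}}\Big)=-\frac{\kappa y}{4(\frac14+y^2)^{3/2}}+O(\kappa^2).$$
At $y=q/\sqrt3$ and $y=-p/\sqrt3$, this equals $-3\kappa/8$ and $3\kappa/8$ respectively, up to $O(\kappa^2)$. Therefore $\Gamma_1(z_*,0)=\frac34\cdot\frac1{\sqrt3}=\lambda>0$.

**Choice of constants.** Put $\Lambda=1+4|\Gamma_2(z_*,0)|/\lambda$. Choose $r_0$ so small that the following hold.

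- On $Q$: $\Gamma_1(\cdot,0)>\lambda/2$, $|\Gamma_2(\cdot,0)|<\Lambda\lambda/2$, $|DG_0-DG_0(z_*)|_{\rm op}<\lambda/(20\Lambda)$ and $E_0>1/5$.
- The field $G_0$ points strictly inwards on the horizontal sides of $Q$. On $Q\cap\{\pm z_1\ge r_0/2\}$, we have $\pm(G_0)_1>\lambda r_0/4$.
- The vertical sides of $Q$ lie in $\Omega:=\{E_0\le E_0(z_*)-\lambda r_0^2/2\}$. This is possible because on them $E_0\le E_0(z_*)-\frac9{16}\lambda r_0^2+O(r_0^3)$.
- We have $E_0<1/20$ on $B_\pm$, and $DG_0\prec-\frac14I$ on $B_+$.

The set $\Omega$ is compact, misses the vertical axis, and contains no critical points other than $\pm\mathbf e$. Choose $\iota>0$ with $\{E_0\le\iota\}\subset B_+\cup B_-$. Then $|\nabla E_0|$ is bounded below on $\Omega\cap\{E_0\ge\iota\}$.

Now choose $\kappa>0$ small, set $\gamma_0=\lambda\kappa/2$, and finally choose $\eta$ small. The function $G$ is $C^1$ in $(z,s,p)$, so the strict inequalities above persist. This proves (1) and (4). It also proves (3) apart from the lower bound on $B_-$, where for the last inequality we use $G(\mathbf e,p)=0$.

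In $\Omega$, a path satisfies $|z'-G_0(z)|\le C(\kappa+\eta)$. So $E_0$ decreases along it at a fixed positive rate while it is in $\Omega\cap\{E_0\ge\iota\}$. After exiting, the path therefore stays in $\Omega$, on one side of the vertical axis. It enters $\{E_0\le\iota\}$ in bounded time and stays there. This proves (2).

**Positivity on $B_-$.** Let $\nu$ be a compactly supported signed measure on $\mathbb R$ with zero mass and zero mean. Then $\psi(t)=\int(t-y)_+d\nu(y)$ has compact support and $\psi''=\nu$. Since $(|y|^3)''''=12\delta_0$,
$$\iint|y-y'|^3d\nu\,d\nu=12\int\psi^2.$$
In the plane, $|x|^3$ is a positive multiple of the average of $|n^\top x|^3$ over unit vectors $n$. So $E(z,p)>0$ unless every one-dimensional projection of $\pi_{z,p}-\pi^*$ vanishes, that is, unless $\pi_{z,p}=\pi^*$. Because $p\ne q$, this happens only at $z=\mathbf e$. By compactness, after decreasing $\eta$, we have $E(\cdot,s)\ge1/C$ on $B_-$. ∎

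*Proof of Lemma 8.* We have $F_j(X)=\sum_i\mu_i[v(x_j,x_i)-v(x_j,y_i)]$. Identify a perturbation of $Y$ with tangent vectors $n_j\perp y_j$, and set $|n|_*^2=\sum_j\mu_j|n_j|^2$. At $Y$, the derivatives of $v$ in its first argument cancel, leaving
$$\langle n,DF(Y)n\rangle_*=-\mathbb E_{\mathbf x}\Big(\sum_j\mu_j\mathbf 1\{y_j^\top\mathbf x>0\}\,n_j^\top\mathbf x\Big)^2.$$
The planes $y_j^\perp$ are distinct, and the function in parentheses jumps by $\mu_jn_j^\top\mathbf x$ across $y_j^\perp$. It can thus vanish almost everywhere only if $n=0$. So the form is negative definite.

By continuity of $DF$, the stated inequality holds with coefficient $-2a$ on a ball about $Y$. After some time $t_0$, the trajectory $X^0_t$ stays in the concentric ball of half the radius, and so converges exponentially. Before $t_0$, use that $F$ is Lipschitz. ∎

*Proof of Lemma 9.* **(1)** Let $\Pi=s\delta_{x^+}+(1-s)\delta_{x^-}$, and let $\psi$ have Lipschitz gradient. Since $\Pi$ has barycenter $x_N$, we have $\int\psi\,d\Pi=\psi(x_N)+O(\ell^2)$. Also
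$$\partial_z\int\psi\,d\Pi=\ell s(1-s)\big[\nabla\psi(x^+)-\nabla\psi(x^-)\big]=O(\ell^2),$$
$$\partial_s\int\psi\,d\Pi=\psi(x^+)-\psi(x^-)-\ell z\cdot\int\nabla\psi\,d\Pi=O(\ell^2).$$
Each entry of $\dot X$ is a finite sum of integrals of $v$ in which each argument is distributed as a point mass, as $\Pi$, or as the teacher pair. Apply the three estimates to one argument at a time. This bounds $P$, $\partial_zP$ and $\partial_sP$. For $\partial_XP$, collapsing the pairs moves the arguments of the Lipschitz function $Dv$ by $O(\ell)$. Replacing $\hat\mu$ by $\mu$ costs $O(\ell^3)$ in all four bounds.

**(2)** Let $\mathsf v$ be the velocity field generated by (4.1). Then
$$Z=\frac{\mathsf v(x^+)-\mathsf v(x^-)}\ell=\bar Hz,\qquad\bar H:=\int_0^1D\mathsf v(x^-+y\ell z)\,dy.$$
Put $H(X)=\sum_j\mu_j[\partial_1v(x_N,x_j)-\partial_1v(x_N,y_j)]$. Since $\partial_1v$ is Lipschitz, so is $H$, and $|\bar H-H(X)|\le C\ell$. For the same reason, $\bar H$ is $C$-Lipschitz in $X$ and $C\ell$-Lipschitz in $(z,s)$. This gives (2).

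**(3)** Write $\mathsf v=\mathsf v_1+\mathsf v_2$, where $\mathsf v_1$ is generated by the two pairs through the cubic term of (2.1).

Near $0$, the field $\mathsf v_2$ involves only smooth kernels, because $y_j\ne0$ for $j<N$. For each $j\le N$, the $j$th student term minus the $j$th teacher term in (4.1) integrates smooth functions to $O(\ell^2)$. The same holds for its $(z,s)$-derivatives. This follows from $|X-Y|\le C_1\ell^2$, admissibility and the estimates in (1). Thus $D\mathsf v_2$, $D^2\mathsf v_2$ and $\partial_{z,s}D\mathsf v_2$ are $O(\ell^2)$ near $0$. So the contribution of $\mathsf v_2$ to $Z$ is $O(\ell^2)$, together with its $(z,s)$-derivatives.

For $\mathsf v_1$, write $x=\ell y$ and $x'=\ell y'$ with $y,y'$ bounded. Then $(w-w')/\ell=(y-y',0)+O(\ell)$ in $C^2$ as a function of $(y,y')$. Since $|\cdot|^3$ has Lipschitz second derivatives, the cubic term of (2.1) equals
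$$\frac{\ell^3}{6\pi}\big(|y-y'|^3+O_{C^2}(\ell)\big).\tag{4.9}$$
Its contribution to $v$ is $-\frac{\ell^2}{2\pi}\big(\varphi(y-y')+O_{C^1}(\ell)\big)$. In these coordinates, the student pair is $\pi_{z,s}$ translated by $x_N/\ell=O(\ell)$. As $D\varphi$ is Lipschitz, $\mathsf v_1$ contributes $\omega(G+O_{C^1}(\ell))$ to $Z$, as a function of $(z,s)$. This proves the first assertion.

The residual is within $O(\ell^2)$ in norm of $\nu=\mu_N(\ell\,\cdot)_\#(\pi_{z,s}-\pi^*)$. This measure has zero mass and zero mean in the chart, so $|\int w\,d\nu|=O(\ell^2)$. By (2.1) and (4.9), $\|\nu\|^2=\frac{\mu_N^2\ell^3}{6\pi}E(z,s)+O(\ell^4)$. The loss therefore equals $\|\nu\|^2+O(\ell^{7/2})$, as claimed.

**(4)** A pair minus the point mass at its barycenter has zero mass, zero mean in the chart, and support of diameter $O(\ell)$. By (2.1), its squared norm is $O(\ell^4)+O(\ell^3)$. ∎

## 5 Conclusions and Future Work

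For ReLU networks on the sphere, the loss integral that controls finite-width fluctuations is $\int\mathcal L_t^{1/3}dt$. Decay $t^{-c}$ with $c>3$ gives the dimension-free Monte Carlo rate. Decay with $c<3$ guarantees only a logarithmic rate, whose exponent we determined. The smoothness assumption in [GB26] is therefore needed for the threshold $t^{-2}$, even with Gaussian inputs in dimension three.

The results have limits. They concern population gradient flow with a fixed output layer. The lower bounds use tuned initializations, which the hypotheses of [GB26] allow. Permanent trapping is proved for two-atom problems that depend on the target accuracy, while the fixed atomless example gives an output gap along a sequence of widths.

Three questions remain open: whether the uniform initialization admits such examples, whether they exist for $d=2$, and what the exact polynomial exponent is at $c=3$.
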